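# Recovering Deep Neural Collapse from Low Dimensional Spectra

Claude

*Autonomous unpublished manuscript*

## Abstract

Within unconstrained feature models, deep neural collapse (DNC) accounts for the outliers in the Hessian, gradients and weights of a classifier. In multi-class ReLU networks, however, weight decay does not make DNC optimal, so this account has to assume the structure it starts from. We prove the reverse implication for bias-free ReLU networks of any width on arbitrary unit-norm data. A stationary interpolating network whose Hessian has the rank and top eigenvalue predicted by DNC must exhibit DNC. The main step is a rigidity theorem with universal constants: if the per-sample gradients are nearly as small as possible and their mean is nearly parallel to the weights, then most layers collapse onto an orthogonal frame. We use it to solve a large-depth variational problem that combines weight decay with penalties on the trace and top eigenvalue of the Hessian. Near-optimal networks collapse onto $r$ orthogonal clusters, where the integer $r$ is a step function of the penalty, on windows that are asymptotically as wide as possible. When $r$ is the number of classes $K$, DNC is optimal end to end, up to an additive constant, on every balanced dataset of distinct points. Every robust near-optimal network of depth $L$ then exhibits DNC in most layers, and its full Hessian has $K$ outliers near $L/K$ with eigenvectors built from the class means.

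## 1 Introduction

The Hessian of a trained $K$-class network typically has about $K$ large eigenvalues, a group of $K(K-1)$ smaller ones, and a bulk near zero (Sagun et al., 2017; Papyan, 2020). The gradient lies mostly in the leading eigenspace (Gur-Ari et al., 2018). The features are also highly organized. In the later layers each class shrinks to a point, and these points become maximally separated (Papyan et al., 2020; Rangamani et al., 2023). This is deep neural collapse.

Garrod and Keating (2024a) connected the two observations. In the deep unconstrained feature model (UFM), they computed the spectra of the Hessian, gradients and weights at a DNC solution, and expressed the eigenvectors through the class means. They proposed DNC as the common source of these spectra and as a way to understand flatness.

Three questions remain.

1. DNC is sufficient for these spectra. Is it necessary?
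2. With ReLU layers and many classes, DNC does not minimize the regularized loss (Súkeník et al., 2024). Can curvature explain why a network would choose it?
3. Their theorem on the full Hessian uses linear layers, the UFM approximation, and an assumption on the sizes of the Hessian blocks. What holds for a ReLU network acting on the data?

### 1.1 Contributions

We address all three questions without the UFM, and with a ReLU in every hidden layer.

**The Spectrum Forces DNC.** The Hessian of an interpolating network has rank at least $K^2$. At that rank, its top eigenvalue is at least $L/K$. A stationary network attains both values only if it exhibits DNC (Theorem 3.1). This implication is stable, uniformly in the data and the widths (Theorem 3.3).

**Collapse Is Rigid and Its Rank Is Quantized.** Homogeneity gives two elementary inequalities for the gradients. If both are nearly tight, the squared weight norm per layer is close to an integer $r$, and most layers consist of $r$ orthogonal clusters of equal size (Theorem 3.2). No clustering or low rank is assumed.

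**Flatness Makes DNC Optimal End to End.** Adding two standard measures of sharpness to weight decay forces near-optimal networks to collapse (Theorem 4.1). For every $K$ and an open set of penalties, DNC is optimal up to $O(1)$ in an objective of order $L$. Under a robustness condition, we also determine the features, weights, mean gradient and full Hessian of all near-optimal networks (Theorem 4.2).

### 1.2 Related Works

DNC is optimal in the deep ReLU UFM for two classes (Súkeník et al., 2023), but solutions of lower rank beat it in general (Súkeník et al., 2024). Garrod and Keating (2024b) and Garrod et al. (2026) study this competition under cross-entropy, mainly with linear layers.

Several works go beyond the UFM. Jacot et al. (2025) prove last-layer collapse for networks ending in linear layers, and use a sharpness bound to obtain orthogonality. Theirs is the closest earlier deduction of collapse from curvature. Súkeník et al. (2025) prove last-layer collapse at the optima of deep residual architectures. Zangrando et al. (2024) prove that within-class collapse is optimal under constraints that exclude features of rank below $K$. Xu et al. (2023) derive last-layer collapse at critical points with symmetric residuals, a hypothesis related to our alignment condition. None of these results gives orthogonal collapse across the ReLU layers of a multi-class network.

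Han et al. (2025) derive relative flatness from collapse, and Arjevani (2026) explains Hessian clusters through symmetry. Chen et al. (2023) bound local compression by flatness and leave its relation to the global geometry of collapse open.

Our proof borrows three ideas. Lower bounds on sharpness through layer gains and homogeneity appear in Mulayoff and Michaeli (2020) and Wen et al. (2023a), who also construct flat memorizing networks. The use of logarithms that telescope over depth follows Jacot (2023). He shows that most layers are nearly $k$-dimensional when the squared norm is $kL+O(1)$ and the input Jacobian has rank $k$. Here the integer is a conclusion, and the features are shown to cluster. Finally, the block structure of nonnegative idempotent matrices (Flor, 1969) is the classical fact behind our rigidity theorem.

## 2 Background

There are $K\ge2$ classes of equal size and $N$ samples in total. Sample $i$ has a unit-norm input $x_i\in\mathbb R^{d_0}$, class $c(i)$ and one-hot label $y_{c(i)}$. We write $\mathrm{Av}$ for a uniform average. The network has depth $L\ge2$, arbitrary widths, and parameters $\theta=(W_1,\dots,W_L)$:

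$$h_i^{(1)}=x_i,\qquad h_i^{(l+1)}=\sigma(W_lh_i^{(l)})\quad(l<L),\qquad f(x_i)=h_i^{(L+1)}=W_Lh_i^{(L)},$$

where $\sigma$ is ReLU. It *interpolates* if $f(x_i)=y_{c(i)}$ for all $i$. The inputs may be raw data or the outputs of a feature map. For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the operator, Frobenius and trace norms.

**Measures of Collapse:** The features of an interpolating network are nonzero. Let $u_i^{(l)}=h_i^{(l)}/\|h_i^{(l)}\|$, let $\mu_c^{(l)}$ be the mean of these unit vectors over class $c$, and let

$$A_l=\tfrac1N\big[\langle u_i^{(l)},u_j^{(l)}\rangle\big]_{i,j}.$$

This matrix has trace one, and its entries are nonnegative for $l\ge2$.

**Definition 2.1.** For $l\ge2$, the *DNC error* is $E_l=v_l+o_l$, where

$$v_l=\mathrm{Av}_i\|u_i^{(l)}-\mu_{c(i)}^{(l)}\|^2,\qquad o_l=\frac1K\sum_{c\ne c'}\langle\mu_c^{(l)},\mu_{c'}^{(l)}\rangle .$$

For an integer $r\geq1$, the *frame error* is

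$$F_{r,l}=\max\big\{r\|A_l\|-1,\ 1-r\operatorname{tr}A_l^2\big\}.$$

Thus $E_l=0$ exactly when the normalized features are constant on classes (DNC1) and orthogonal across classes (DNC2). The frame error does not use the labels. Since the cosines lie in $[0,1]$,

$$\frac{1-F_{r,l}}r\le\mathrm{Av}_{ij}\langle u_i^{(l)},u_j^{(l)}\rangle^2\le\mathrm{Av}_{ij}\langle u_i^{(l)},u_j^{(l)}\rangle\le\|A_l\|\le\frac{1+F_{r,l}}r.\tag{1}$$

If $F_{r,l}=0$, every cosine is $0$ or $1$. The resulting clusters have fractional sizes at most $1/r$, with squares summing to $1/r$. Hence $F_{r,l}=0$ exactly when the features form $r$ orthogonal clusters of equal size. We always have $0\le F_{r,l}\le r$ and $0\le E_l\le K$.

**Hessian and Gradients:** Let $J_i=\partial f(x_i)/\partial\theta$ be computed by backpropagation. The value $\sigma'(0)\in[0,1]$ may be chosen freely for each neuron and sample. Define

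$$\mathrm{Hess}=\mathrm{Av}_i\,J_i^TJ_i,\qquad G_i=J_i^Ty_{c(i)},\qquad g=\mathrm{Av}_i\,G_i,\qquad T=\mathrm{Av}_i\|G_i\|^2 .$$

At an interpolating network, $\mathrm{Hess}$ is the Hessian of the loss $\frac12\mathrm{Av}_i\|f(x_i)-y_{c(i)}\|^2$ whenever no preactivation vanishes. Its eigenvalues are $\lambda_1\ge\lambda_2\ge\cdots$.

Homogeneity gives $J_i\theta=Ly_{c(i)}$, and we also have $gg^T\preceq\mathrm{Av}_iG_iG_i^T\preceq\mathrm{Hess}$. Together with Lemma A.1, these facts give

$$\langle\theta,g\rangle=L,\qquad\mathrm{Hess}\,\theta=Lg,\qquad\|g\|^2\le\lambda_1,\qquad L\le T\le\operatorname{tr}\mathrm{Hess}.\tag{2}$$

We call $\theta$ *stationary* if it is orthogonal to $\ker\mathrm{Hess}$. Equivalently, it is a linear combination of the rows of the $J_i$, which is the first-order condition imposed by weight decay.

## 3 Low Dimensional Spectra Force Deep Neural Collapse

We begin with an exact converse, then prove the rigidity theorem, and finally use it to make the converse stable. The proofs are in App. A.

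### 3.1 The Exact Converse

After a common rescaling of the inputs and of the weights, the leading-order Hessian in Theorem 3.5 of Garrod and Keating (2024a) has $K^2$ nonzero eigenvalues, each equal to $L/K$. Both numbers are extremal.

**Theorem 3.1.** *Let $\theta$ interpolate. Then $\operatorname{rank}\mathrm{Hess}\ge K^2$. If the rank equals $K^2$, then $\lambda_1\ge L/K$. If also $\lambda_1=L/K$ and $\theta$ is stationary, then for $1\le l\le L$,*

$$h_i^{(l)}=\mu_{c(i)}^{(l)},\qquad W_l=\sum_{c=1}^K\mu_c^{(l+1)}\mu_c^{(l)T},$$

*and the class means are orthonormal for every $l\ge2$.*

The number of nonzero eigenvalues detects within-class collapse. Their size then detects orthogonality and the alignment of the weights with the means (DNC3). Stationarity cannot be omitted, as an example in App. B.3 shows.

### 3.2 Rigidity and Quantization

By (2), $T\ge L$ and $\|\theta\|\|g\|\ge L$. For real $t\ge1$, we measure the failure of equality by

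$$\mathcal D_t=t\|\theta-tg\|^2+t^3(T-L).$$

For the choice $t=L/\|g\|^2$, this reads $\mathcal D_t/L=t^2\tan^2\angle(\theta,g)+t^3(T/L-1)$.

**Theorem 3.2.** *There is a universal constant $C_*$ with the following property. Let $\theta$ interpolate, let $t\ge1$, and let $r$ be an integer nearest to $t$. Then*

*(i)* $\ |t-r|^2\le C_*(\mathcal D_t+t)/L$;

*(ii)* $\ \sum_{l=2}^L\min\{F_{r,l},1\}^2\le C_*(\mathcal D_t+t)$.

*(iii) For every integer $r\ge1$,*

$$\big|r^2\|g\|^2-rL\big|\le(1+C_*r^{-1/6})\,r\|\theta-rg\|^2+C_*r^4(T-L)+C_*r^2 .$$

The constant does not depend on the data, the sample size, the widths or the depth. Part (ii) says that one norm and one angle in parameter space force most layers to cluster.

Part (iii) is the quantization estimate used in Section 4. Cauchy–Schwarz alone would bound its left side by a multiple of $\sqrt L\,\|\theta-rg\|$. The quadratic bound holds because a nonnegative frame cannot have a fractional number of vectors.

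### 3.3 The Stable Converse

At a critical point of a loss with weight decay, the gradient of the fit term is proportional to $\theta$. We therefore express gradient alignment through the Rayleigh quotient of $\theta$.

**Theorem 3.3.** *Let $\theta$ interpolate and let $1/L\le\varepsilon\le1$. Suppose that*

$$\lambda_1\le(1+\varepsilon)\frac LK,\qquad\sum_{j>K^2}\lambda_j\le\frac{\varepsilon}{K\|W_L\|^2},\qquad\frac{\theta^T\mathrm{Hess}\,\theta}{\|\theta\|^2}\ge\frac{L}{(1+\varepsilon)K}.$$

*Then $\frac1L\sum_{l=2}^LE_l^2\le CK^5\varepsilon$, where $C$ is universal.*

The three hypotheses concern the outliers, the bulk and gradient alignment. The bulk is compared with $1/(K\|W_L\|^2)$, a lower bound that the last layer supplies for each of the top $K^2$ eigenvalues.

## 4 Flatness Selects Deep Neural Collapse in End-to-End ReLU Networks

For $a,b>0$, we minimize

$$\mathcal J(\theta)=\|\theta\|^2+a\operatorname{tr}\mathrm{Hess}+b\,\lambda_1\tag{3}$$

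over interpolating networks of depth $L$, and write $\mathcal J_L^*$ for the infimum. The first term is weight decay. The trace models the bias of SGD with label noise (Damian et al., 2021). The top eigenvalue models that of large step sizes and of sharpness-aware minimization (Cohen et al., 2021; Wen et al., 2023b).

We say that $(a,b)$ *selects* the integer $r\ge2$ if

$$|b-r^2|<r\min\Big\{\frac1{1+C_*r^{-1/6}},\ \frac a{C_*r^3}\Big\},\tag{4}$$

and we put $j_r=r+a+b/r$. For every $r$ and every $a>0$, condition (4) holds on an open interval of values of $b$.

The integer $r$ minimizes $j_r$ precisely when $r(r-1)\le b\le r(r+1)$, and these intervals tile a half-line. For $a\ge C_*r^3$, condition (4) covers all but an $O(r^{-1/6})$ fraction of the $r$-th interval.

Throughout this section the inputs are distinct, and the hidden widths are at least $N^2\max\{d_0,r\}$. These assumptions are used only to construct competitors. The proofs are in App. B.

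### 4.1 Near-Optimal Networks Collapse

**Theorem 4.1.** *Let $(a,b)$ select $r$.*

*(i) Every interpolating network has $\mathcal J(\theta)\ge j_rL-C_*r$. If $\mathcal J(\theta)\le(j_r+\varepsilon)L$ with $\varepsilon\ge1/L$, then*

$$\frac1L\sum_{l=2}^LF_{r,l}^2\le C'\varepsilon,$$

*where $C'$ depends only on $r,a,b$.*

*(ii) We have $\ \limsup_{L\to\infty}\mathcal J_L^*/L\le j_r+b\big(\lceil N/r\rceil/N-1/r\big)$.*

*In particular, if $r$ divides $N$, then $\mathcal J_L^*/L\to j_r$, and the mean squared frame error tends to zero along every sequence of networks within $o(L)$ of the optimum. For general $N$, its limit superior is at most $C'b/N$.*

The number of clusters is therefore determined by the penalties, whatever the data. Weight decay favors few clusters and sharpness favors many.

### 4.2 Deep Neural Collapse and the Full Hessian

The clusters in Theorem 4.1 need not be the classes. A network can store the labels in tiny differences inside a cluster and amplify them at the end. We exclude this with a robustness condition. Call $\theta$ *$\kappa$-robust* if changing any one weight matrix by at most $\kappa$ in Frobenius norm leaves every training sample correctly classified.

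Define the vectors

$$\nu_c=L^{-1/2}\big(\mu_c^{(l+1)}\otimes\mu_c^{(l)}\big)_{l=1}^L,\qquad c=1,\dots,K.$$

**Theorem 4.2.** *Let $(a,b)$ select $K$.*

*(i) There are $\kappa_0>0$ and $C_X<\infty$, depending on the data and penalties but not on $L$, such that for each $L\ge4$ some $\kappa_0$-robust interpolating network has $E_l=0$ for all $l\ge4$ and $\mathcal J\le j_KL+C_X$. Hence $\mathcal J_L^*=j_KL+O(1)$.*

*(ii) Let $\theta$ be any $\kappa$-robust interpolating network with $\mathcal J(\theta)\le(j_K+\varepsilon)L$, where $\kappa>0$ and $1/L\le\varepsilon\le1$. Then, with $C'$ depending only on $K,a,b,\kappa$,*

$$\frac1L\sum_{l=2}^LE_l^2\le C'\varepsilon,\qquad\frac1L\sum_{l=1}^L\Big\|W_l-\sum_c\mu_c^{(l+1)}\mu_c^{(l)T}\Big\|_F^2\le C'\sqrt\varepsilon,$$

$$\Big\|\frac{\mathrm{Hess}}L-\frac1K\sum_c\nu_c\nu_c^T\Big\|_*\le C'\varepsilon^{1/4},\qquad\Big\|\frac g{\sqrt L}-\frac1K\sum_c\nu_c\Big\|\le C'\varepsilon^{1/4},$$

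*and $|\langle\nu_c,\nu_{c'}\rangle-\delta_{cc'}|\le C'\sqrt\varepsilon$.*

Fix $0<\kappa\le\kappa_0$ and minimize (3) over $\kappa$-robust networks, to within an additive constant. Part (ii) then applies with $\varepsilon=O(1/L)$. For each $\delta>0$, the number of layers with DNC error above $\delta$ is $O(\delta^{-2})$, however deep the network is.

Here $\mathrm{Hess}$ is taken with respect to every parameter. It has $K$ eigenvalues equal to $(1+o(1))L/K$, and all the others sum to $o(L)$. In the linear theory all $K^2$ outliers have the same size. In the networks selected by (3), ReLU gating leaves only the $K$ directions with matching class indices at leading order. A separation of $K$ outliers from the rest therefore also occurs under squared loss.

Some robustness is needed in part (ii). The construction for Theorem 4.1 comes within $o(L)$ of the optimum using any partition into $K$ equal clusters.

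## 5 Concluding Remarks

The link between DNC and low dimensional spectra runs in both directions. The spectrum computed by Garrod and Keating is extremal among interpolating ReLU networks, and together with gradient alignment it identifies the collapsed ones. The same rigidity gives a variational principle under which multi-class DNC is optimal on arbitrary data, despite the low-rank bias of weight decay.

**Limitations:** Objective (3) is a model of known training biases, and we do not prove that an algorithm reaches its optimum. Collapse by class requires the window $r=K$ and robustness. The approximate results control the directions of the features in most layers. They do not control feature norms or any prescribed layer. We use balanced classes, unit inputs, squared loss and no biases. The constants are not optimized, and we report no experiments.

## A Rigidity Proofs

All networks here interpolate, and the constants in $O(\cdot)$ are universal. The supporting lemmas are in App. A.4 and do not depend on the theorems.

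Let $\rho_{l,i}=\|h_i^{(l+1)}\|/\|h_i^{(l)}\|$, so that $\sum_l\log\rho_{l,i}=0$. Write the $W_l$-block of $G_i$ as $\beta_{l,i}u_i^{(l)T}$, and let $g_l$ be its average over $i$. Put $\chi(\rho)=\log\rho-1+1/\rho\ge0$ and

$$\tau_l=\mathrm{Av}_i\big[\|\beta_{l,i}-u_i^{(l+1)}\|^2+2\chi(\rho_{l,i})\big],\qquad U_i=\big(u_i^{(l+1)}\otimes u_i^{(l)}\big)_{l=1}^L .$$

Given $t\ge1$, define

$$s_l=\|W_l-tg_l\|_F,\qquad z_l=ts_l^2,\qquad q_l=t^{2/3}s_l^2+t^3\tau_l,\qquad P_l=tA_l,$$

$$\Gamma_l=t^2\|g_l\|_F^2-t+2t\,\mathrm{Av}_i\log\rho_{l,i}.$$

Then $\sum_l\Gamma_l=t^2\|g\|^2-tL$. By Lemma A.1, both $\sum_lz_l$ and $\sum_lq_l$ are at most $\mathcal D_t$.

### A.1 Proof of Theorem 3.1

Lemma A.4 gives the rank bound. If the rank is $K^2$, it also shows that $J_i$ depends only on $c(i)$, and that $L\le T\le K\lambda_1$.

Suppose now that $\lambda_1=L/K$. Then $T=L$, so every $\tau_l$ vanishes. Hence $\rho_{l,i}=1$, $h_i^{(l)}=u_i^{(l)}$ and $G_i=U_i$. The product $u_i^{(l+1)}\otimes u_i^{(l)}$ is constant on each class. Both factors are unit vectors and the first is nonnegative, so each factor is constant on each class.

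Write $G_c$ for the gradient shared by class $c$. Since $\mathrm{Hess}\succeq G_cG_c^T/K$ and $\|G_c\|^2=L$, each $G_c$ is an eigenvector with eigenvalue $L/K$. So is $g$. By (2), $\theta-Kg\in\ker\mathrm{Hess}$. Both $\theta$ and $g$ are orthogonal to this kernel, so $\theta=Kg=\sum_cG_c$. This is the formula for $W_l$.

For $l\ge2$, every term in

$$W_l\mu_c^{(l)}=\mu_c^{(l+1)}+\sum_{c'\ne c}\langle\mu_{c'}^{(l)},\mu_c^{(l)}\rangle\,\mu_{c'}^{(l+1)}$$

is entrywise nonnegative. The left side therefore equals $\sigma(W_l\mu_c^{(l)})=\mu_c^{(l+1)}$, and all the inner products vanish. ∎

### A.2 Proof of Theorem 3.2

Let $l$ be a regular layer in the sense of Lemma A.3, with associated integer $m$ and error $\Delta_l\le1$. Lemmas A.2 and A.3 give

$$\Gamma_l=t^2/m-t+O(\Delta_l),\qquad|t^2/m-t|\le\sqrt{z_l}+O(\sqrt{\Delta_l}).\tag{5}$$

Since $m\le2t$, it follows that

$$|t-r|^2\le|t-m|^2=O(z_l+\Delta_l).$$

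Lemma A.3 also gives

$$r\|A_l\|-1\le\frac rt\big(1+O(\sqrt{\Delta_l})\big)-1,\qquad1-r\operatorname{tr}A_l^2=1-\frac rm+O(\Delta_l).$$

Because $|m-r|\le2|t-m|$, we obtain $F_{r,l}^2=O(z_l+\Delta_l)$.

Sum these bounds over the regular layers. There are $O(\mathcal D_t+t)$ other layers, and on them both $|t-r|^2$ and $\min\{F_{r,l},1\}^2$ are at most one. This proves (i) and (ii).

For (iii), take $t=r$ and $\eta=r^{-1/6}$. On a regular layer, the number $x=|r^2/m-r|$ is either zero or at least $r/(r+1)$, because $m$ is an integer. Thus $x\le(1+1/r)x^2$, and (5) gives

$$|\Gamma_l|\le(1+1/r)(1+\eta)z_l+O(\Delta_l/\eta).$$

On every other layer, Lemma A.2 gives $|\Gamma_l|\le z_l+2q_l+2$. There are $O(r+\sum_lq_l)$ such layers, so

$$\Big|\sum_l\Gamma_l\Big|\le(1+1/r)(1+\eta)\sum_lz_l+O\Big(r+\eta^{-1}\sum_lq_l\Big).$$

To finish, substitute $\sum_lz_l=r\|\theta-rg\|^2$ and $\sum_lq_l=r^{-1/3}\sum_lz_l+r^3(T-L)$. ∎

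### A.3 Proof of Theorem 3.3

In the notation of Lemma A.4, $\omega\le2\lambda_1\varepsilon\le2\varepsilon L$, and hence $T-L\le3\varepsilon L$. By (2), $\theta^T\mathrm{Hess}\,\theta=L^2$, so the third hypothesis says that $\|\theta\|^2\le(1+\varepsilon)KL$. Therefore

$$\|\theta-Kg\|^2\le\|\theta\|^2-2KL+K^2\lambda_1\le2\varepsilon KL,$$

and $\mathcal D_K\le5K^3\varepsilon L$. Theorem 3.2(ii) and the bound $F_{K,l}\le K$ give $\sum_lF_{K,l}^2=O(K^5\varepsilon L)$.

By Lemma A.1, the within-class variance of the $U_i$ is at most $2\omega+2(T-L)\le10\varepsilon L$. This variance equals

$$\sum_{l=1}^L\mathrm{Av}_{i,j:\,c(i)=c(j)}\big[1-\langle u_i^{(l)},u_j^{(l)}\rangle\langle u_i^{(l+1)},u_j^{(l+1)}\rangle\big]\ge\sum_{l=2}^Lv_l .$$

Finally, Lemma A.5 and $v_l\le1$ give $E_l^2\le8v_l+2F_{K,l}^2$. Summing over $l$ proves the claim. ∎

### A.4 Supporting Lemmas

When a layer is fixed we omit its index, and a prime denotes layer $l+1$.

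**Lemma A.1.** *For every layer and sample,*

$$\sigma(Wu_i)=\rho_iu_i',\qquad\langle\beta_i,Wu_i\rangle=1,\qquad\langle\beta_i,u_i'\rangle=1/\rho_i .$$

*Moreover, $\sum_l\tau_l=T-L$. In particular, $\mathrm{Av}_i\|G_i-U_i\|^2\le T-L$.*

*Proof.* The first identity is the definition of the network. It holds at $l=L$ because the labels are nonnegative. The second is homogeneity in $W_l$, which holds for every choice of $\sigma'(0)$ since $\sigma'(x)x=\sigma(x)$. The third follows because $\beta_i$ vanishes wherever $Wu_i$ is negative. Consequently,

$$\|\beta_i-u_i'\|^2+2\chi(\rho_i)=\|\beta_i\|^2-1+2\log\rho_i .$$

Average over $i$ and sum over $l$. The logarithms cancel. ∎

**Lemma A.2.** *Every layer satisfies $\|W_l\|_F^2\le2t+s_l^2$ and*

$$|\Gamma_l|\le\sqrt{z_l}+2\sqrt{q_l}+q_l .$$

*If $l\ge2$ and $q_l\le t/12$, then*

$$D_l:=\operatorname{tr}\big(P_{l+1}(I-P_l)^2\big)\le54q_l,\qquad\Gamma_l=\operatorname{tr}(P_lP_{l+1})-t+O(q_l).$$

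*Proof.* In this proof $g$ denotes the block $g_l$. Since $\langle W,g\rangle=1$,

$$s^2=\|W\|_F^2-2t+t^2\|g\|_F^2,\qquad t^2\|g\|_F^2-t=-\langle tg,W-tg\rangle.\tag{6}$$

The first identity bounds $\|W\|_F$. The second implies $t\|g\|_F\le\sqrt t+s$, and then $|t^2\|g\|_F^2-t|\le\sqrt z+s^2$. Lemma A.1 gives $|1-1/\rho_i|\le\|\beta_i-u_i'\|$, so $|\mathrm{Av}\log\rho_i|\le\sqrt\tau+\tau/2$. This proves the bound on $|\Gamma|$.

Now let $l\ge2$ and $q\le t/12$. Then $t^2\tau\le1/12$ and $\rho_i^2\le\|W\|_F^2\le3t$. It follows that

$$\mathrm{Av}(\rho_i-1)^2\le3t\tau.\tag{7}$$

Put $\bar g=\mathrm{Av}\,u_i'u_i^T$, which is entrywise nonnegative, and $\bar s=s+t\sqrt\tau$. We have

$$\|g-\bar g\|_F\le\sqrt\tau,\qquad\|W-t\bar g\|_F\le\bar s,\qquad t^{2/3}\bar s^2\le2q,\qquad\bar s\le t^{1/6}.$$

*Step 1: $\|P\|\le12t^{2/3}$.* Let $\alpha=\|A\|$. We may assume that $t\alpha\ge1$. By the Perron–Frobenius theorem, there is $\phi\ge0$ with $A\phi=\alpha\phi$ and $\mathrm{Av}\,\phi_i^2=1$. Set $w=\mathrm{Av}\,\phi_iu_i$ and $w'=\mathrm{Av}\,\phi_iu_i'$. Then $\|w\|^2=\alpha$ and $\bar gw=\alpha w'$. Since $Wu_i\le\rho_iu_i'$ entrywise,

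$$0\le(t\alpha-1)w'\le\mathrm{Av}\,\phi_i(\rho_i-1)u_i'-(W-t\bar g)w$$

entrywise. Taking norms and using (7) and $t\alpha\ge1$,

$$(t\alpha-1)\|w'\|\le\sqrt{3t\tau}+\bar s\sqrt\alpha\le3\bar s\sqrt\alpha .$$

We next bound $\|w'\|$ from below. All cosines lie in $[0,1]$, so $\|\mathrm{Av}\,\phi_iu_i'u_i^T\|_F\le\|w'\|$. Also $\rho_i=\langle u_i',Wu_i\rangle$ and $\mathrm{Av}\,\phi_i\ge\|w\|$. Hence

$$\sqrt{3t}\,\|w'\|\ge\mathrm{Av}\,\phi_i\rho_i\ge\sqrt\alpha-\sqrt{3t\tau}\ge\tfrac12\sqrt\alpha .$$

The two estimates give $t\alpha\le1+6\sqrt{3t}\,\bar s\le12t^{2/3}$.

*Step 2: the bound on $D$.* Let $R_i=u_i'-t\bar gu_i=\sum_j(I-P)_{ij}u_j'$, so that $D=t\,\mathrm{Av}\|R_i\|^2$. Since $t\bar gu_i\ge0$ and $\sigma$ is 1-Lipschitz,

$$\|R_i\|\le|\rho_i-1|+\|(W-t\bar g)u_i\|.$$

Using $\|\mathrm{Av}\,u_iu_i^T\|=\alpha$, we get $D\le6t^2\tau+2\bar s^2t\alpha\le54q$.

*Step 3: the formula for $\Gamma$.* Replacing the first $g$ in the inner product in (6) by $\bar g$ changes it by at most $ts\sqrt\tau\le q$. Next, $\langle t\bar g,W\rangle=t\,\mathrm{Av}\,\rho_i$, and

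$$\langle t\bar g,tg\rangle=t\,\mathrm{Av}\langle\beta_i,u_i'-R_i\rangle=t\,\mathrm{Av}\,\rho_i^{-1}-\big(t-\operatorname{tr}(PP')\big)-t\,\mathrm{Av}\langle\beta_i-u_i',R_i\rangle .$$

The last term has size at most $\sqrt{t\tau D}=O(q)$. Therefore

$$\Gamma=\operatorname{tr}(PP')-t-t\,\mathrm{Av}\big(\rho_i-\rho_i^{-1}-2\log\rho_i\big)+O(q).$$

Finally, $\rho-\rho^{-1}-2\log\rho=\rho(1-1/\rho)^2-2\chi(\rho)$. The term containing the average is thus $O(t^{3/2}\tau)=O(q)$. ∎

**Lemma A.3.** *Let $m_l$ be the number of eigenvalues of $P_l$ that are at least $1/2$. Call $l$* regular *if $3\le l\le L-1$ and*

$$\max\{q_{l-1},q_l,q_{l+1}\}\le1/500,\qquad m_{l-1}=m_l=m_{l+1}=m_{l+2}=:m .$$

*All but $O(t+\sum_lq_l)$ layers are regular. On a regular layer, with $\Delta_l=q_{l-1}+q_l+q_{l+1}$, we have $1\le m\le2t$ and*

$$\|P_l\|\le1+O(\sqrt{\Delta_l}),\qquad\operatorname{tr}P_l^2=\frac{t^2}m+O(\Delta_l),\qquad\operatorname{tr}(P_lP_{l+1})=\frac{t^2}m+O(\Delta_l).$$

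*Proof.* Let $p_{k,1}\ge p_{k,2}\ge\cdots$ be the eigenvalues of $P_k$, and let $\Pi_k$ project onto the first $m_k$ eigenvectors. Since $\operatorname{tr}P_k=t$, we have $m_k\le2t$. The inequality $(I-P_k)^2\succeq\frac14(I-\Pi_k)$ and Ky Fan's principle give

$$\sum_{j>m_k}p_{k+1,j}\le\operatorname{tr}\big(P_{k+1}(I-\Pi_k)\big)\le4D_k .\tag{8}$$

Hence $m_{k+1}-m_k\le8D_k$. For $k\ge2$ this is $O(q_k)$ when $q_k\le t/12$. When $q_k>t/12$, we have $m_{k+1}\le24q_k$ directly.

The upward steps of the sequence $(m_k)_{k\ge2}$ therefore sum to $O(\sum_kq_k)$. Its downward steps sum to at most $2t$ more. So only $O(t+\sum_kq_k)$ indices have $m_{k+1}\ne m_k$ or $q_k>1/500$. Each affects at most three layers, which proves the count.

Let $l$ be regular. By Lemma A.2, $D_{l-1}$, $D_l$ and $D_{l+1}$ are $O(\Delta_l)$ and are smaller than $1/8$. Fix $k\in\{l,l+1\}$.

Since $P_{k+1}\succeq\frac12\Pi_{k+1}$, the $m$ smallest of the numbers $(1-p_{k,j})^2$ sum to at most $2D_k<1/4$. The corresponding eigenvalues exceed $1/2$, so they are exactly the top $m$. Together with (8), this gives

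$$\sum_{j\le m}(p_{k,j}-1)^2\le2D_k,\qquad\sum_{j>m}p_{k,j}\le4D_{k-1}.\tag{9}$$

These bounds imply $m\ge1$, $t\le2m$, and the estimate for $\|P_l\|$. They also imply $\|P_k-\Pi_k\|_F^2=O(\Delta_l)$ and $(t-m)^2/m=O(\Delta_l)$.

Write $P_k=\frac tm\Pi_k+\Xi$. Then $\|\Xi\|_F^2=O(\Delta_l)$, and $\operatorname{tr}(\Pi_k\Xi)=-\sum_{j>m}p_{k,j}=O(\Delta_l)$. Expanding the square gives

$$\operatorname{tr}P_k^2=t^2/m+O(\Delta_l),\qquad k=l,\ l+1.$$

Finally, (8) gives

$$\|\Pi_l-\Pi_{l+1}\|_F^2=2\operatorname{tr}\big(\Pi_{l+1}(I-\Pi_l)\big)\le16D_l .$$

Thus $\|P_l-P_{l+1}\|_F^2=O(\Delta_l)$, and the formula for $\operatorname{tr}(P_lP_{l+1})$ follows by polarization. ∎

**Lemma A.4.** *Let $\bar J_c$ be the class means of the $J_i$. Put $\omega=\mathrm{Av}_i\|J_i-\bar J_{c(i)}\|_F^2$ and $\gamma=1/(K\|W_L\|^2)$. Then*

$$\lambda_{K^2}\ge\gamma,\qquad\omega\le\frac{2\lambda_1}\gamma\sum_{j>K^2}\lambda_j,\qquad T\le K\lambda_1+\omega .$$

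*Proof.* The block matrix $\Theta=\frac1N[J_iJ_j^T]_{i,j}$ has the same nonzero eigenvalues as $\mathrm{Hess}$. Let $Q$ project onto the vectors in $(\mathbb R^K)^N$ that are constant on classes. It has rank $K^2$, and $\omega=\operatorname{tr}((I-Q)\Theta)$.

Let $H$ and $Y$ have columns $h_i^{(L)}$ and $y_{c(i)}$, so that $W_LH=Y$. The contribution of the last layer gives

$$\Theta\succeq\frac1NH^TH\otimes I_K\succeq\frac{Y^TY\otimes I_K}{N\|W_L\|^2}=\gamma Q .$$

This proves the first claim.

Let $S$ project onto the top $K^2$ eigenvectors of $\Theta$, and let $B=\sum_{j>K^2}\lambda_j$. Since $Q$ and $S$ have equal rank,

$$B\ge\gamma\operatorname{tr}((I-S)Q)=\gamma\operatorname{tr}((I-Q)S).$$

Hence $\omega\le\lambda_1B/\gamma+B\le2\lambda_1B/\gamma$.

For the last claim, the class means $\bar G_c$ satisfy $\bar G_c\bar G_c^T/K\preceq\mathrm{Hess}$. Therefore

$$T=\mathrm{Av}_c\|\bar G_c\|^2+\mathrm{Av}_i\|G_i-\bar G_{c(i)}\|^2\le K\lambda_1+\omega .\qquad∎$$

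**Lemma A.5.** *For $l\ge2$ we have $E_l\le2v_l+F_{K,l}$. If all cosines between different classes in layer $l$ are at most $1-\zeta$, with $\zeta>0$, then $E_l\le(1+4/\zeta)F_{K,l}$.*

*Proof.* We have $K\,\mathrm{Av}_{ij}\langle u_i,u_j\rangle=1-v_l+o_l$. By (1), $|o_l-v_l|\le F_{K,l}$, which gives the first claim. Equation (1) also gives

$$K\,\mathrm{Av}_{ij}\big[\langle u_i,u_j\rangle(1-\langle u_i,u_j\rangle)\big]\le2F_{K,l}.$$

The pairs from different classes contribute at least $\zeta o_l$ to the left side. Now use $E_l\le2o_l+F_{K,l}$. ∎

## B End-to-End Proofs

### B.1 Proof of Theorem 4.1

**Part (i).** Expanding with $\langle\theta,g\rangle=L$ gives the identity

$$\begin{aligned}\mathcal J-j_rL={}&\|\theta-rg\|^2+a(T-L)+\frac{b-r^2}{r^2}\big(r^2\|g\|^2-rL\big)\\&+a(\operatorname{tr}\mathrm{Hess}-T)+b(\lambda_1-\|g\|^2).\end{aligned}$$

By (2), only the third term can be negative. Put $\xi=|b-r^2|/r$. By Theorem 3.2(iii), that term has size at most

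$$\xi(1+C_*r^{-1/6})\|\theta-rg\|^2+\xi C_*r^3(T-L)+\xi C_*r .$$

Condition (4) says that the first coefficient is below $1$ and the second is below $a$. So for some $c'=c'(r,a,b)>0$,

$$\mathcal J-j_rL\ge c'\big(\mathcal D_r+\operatorname{tr}\mathrm{Hess}-T\big)-C_*r.\tag{10}$$

This proves the lower bound. If $\mathcal J\le(j_r+\varepsilon)L$ and $\varepsilon L\ge1$, it also gives $\mathcal D_r\le C'\varepsilon L$. Theorem 3.2(ii) and the bound $F_{r,l}\le r$ complete part (i).

**Part (ii).** Fix $\delta>0$. Assign at most $\lceil N/r\rceil$ samples to each standard basis vector of $\mathbb R^r$. Choose distinct unit vectors $w_i\in\mathbb R^r$ with positive entries, each within $\delta$ of its assigned basis vector. Their normalized Gram matrix has operator norm at most $\lceil N/r\rceil/N+2\delta$.

Let $e_i$ be the standard basis of $\mathbb R^N$. Use the following layers, in order:

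1. Two layers from Lemma B.2, sending $x_i$ to $e_i$.
2. The matrix with columns $w_i$.
3. $L-7$ copies of $I_r$.
4. Two layers from Lemma B.2, sending $w_i$ to $e_i$.
5. The $K\times N$ matrix whose $(c,i)$ entry is $1$ if $c=c(i)$ and $-1$ otherwise.
6. The output layer $I_K$.

All hidden layers are aligned in the sense of App. B.3. Only the number of copies of $I_r$ depends on $L$. Lemma B.1 gives

$$\mathcal J\le L\big(r+a+b\lceil N/r\rceil/N+2b\delta\big)+C_\delta,$$

where $C_\delta$ is independent of $L$. Let $L\to\infty$, and then $\delta\to0$. ∎

### B.2 Proof of Theorem 4.2

**Part (i).** Use items 1 and 5 of the preceding construction, which give $h_i^{(4)}=y_{c(i)}$. Follow them with $L-4$ copies of

$$(1+\delta)I_K-\delta1_K1_K^T,\qquad\delta=1/(KL),$$

and then the output layer $I_K$. The repeated layer is aligned and fixes each $y_c$ after the ReLU. Its squared Frobenius norm is at most $K+L^{-2}$, and its operator norm is at most $1+\delta$.

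Lemma B.1 gives $\operatorname{tr}\mathrm{Hess}=L+K-1$ and $\lambda_1\le L/K+2$. Hence $\mathcal J\le j_KL+C_X$. The matching lower bound is Theorem 4.1(i).

All features have unit norm, and the products $\prod_{k>l}\|W_k\|$ are bounded independently of $l$ and $L$. A perturbation of size $\kappa$ in one layer therefore moves each output by at most a fixed multiple of $\kappa$. This gives $\kappa_0$.

**Part (ii).** The constant $C'$ may change from line to line. By (10),

$$\mathcal D_K+\operatorname{tr}\mathrm{Hess}-T\le C'\varepsilon L.\tag{11}$$

We first identify the clusters with the classes. Let $c(i)\ne c(j)$, and add $W_l(u_j^{(l)}-u_i^{(l)})u_i^{(l)T}$ to $W_l$. By homogeneity, the output on $x_i$ becomes a positive multiple of $y_{c(j)}$. Robustness therefore forces

$$\|W_l\|\,\|u_i^{(l)}-u_j^{(l)}\|>\kappa .$$

Take $t=K$ in App. A. At most $\mathcal D_K$ layers have $s_l>1$. On the others $\|W_l\|^2\le3K$, so Lemma A.5 applies with $\zeta=\kappa^2/(6K)$. Use $E_l\le K$ on the exceptional layers and Theorem 4.1(i) on the rest. This gives $\sum_{l\ge2}E_l^2\le C'\varepsilon L$, and hence $\sum_{l\ge2}E_l\le C'\sqrt\varepsilon L$.

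We now turn to the gradients. With $v_1$ defined as in Definition 2.1, we have $v_1\le1$ and $v_{L+1}=0$. The inequality $\|u'\otimes u-\mu'\otimes\mu\|\le\|u'-\mu'\|+\|u-\mu\|$ and Lemma A.1 yield

$$\mathcal S:=\mathrm{Av}_i\|G_i-\sqrt L\,\nu_{c(i)}\|^2\le2(T-L)+8\sum_{l=1}^Lv_l\le C'\sqrt\varepsilon L .$$

Jensen's inequality gives the estimate for $g$. The estimate for the weights follows from

$$\Big\|\theta-\sqrt L\sum_c\nu_c\Big\|^2\le2\|\theta-Kg\|^2+2K^2\mathcal S .$$

The matrix $\mathrm{Hess}-\mathrm{Av}_iG_iG_i^T$ is positive semidefinite, with trace $\operatorname{tr}\mathrm{Hess}-T$. Using $\|xx^T-yy^T\|_*\le\|x-y\|(\|x\|+\|y\|)$ and (11),

$$\Big\|\mathrm{Hess}-\frac LK\sum_c\nu_c\nu_c^T\Big\|_*\le\operatorname{tr}\mathrm{Hess}-T+\sqrt{\mathcal S}\,(\sqrt T+\sqrt L)\le C'\varepsilon^{1/4}L .$$

Finally, $1-\|\mu_c^{(l)}\|^2\le Kv_l$ for all $l$, and $0\le\langle\mu_c^{(l)},\mu_{c'}^{(l)}\rangle\le Ko_l$ for $l\ge2$ and $c\ne c'$. Averaging over the layers gives the estimate for $\langle\nu_c,\nu_{c'}\rangle$. ∎

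### B.3 Supporting Lemmas

Call a layer $W$ with unit inputs $u_i$ *aligned* if, for every $i$:

- $Wu_i$ has no zero entry;
- $u_i'=\sigma(Wu_i)$ is a unit vector;
- $W^Tu_i'$ agrees with $u_i$ on the support of $u_i$.

Any unused neurons are given zero incoming and outgoing weights. They contribute nothing to $J_i$, whatever the value of $\sigma'(0)$, and we omit them.

**Lemma B.1.** *Suppose that layers $1,\dots,L-1$ are aligned, $h_i^{(L)}=y_{c(i)}$ and $W_L=I_K$. Then*

$$\operatorname{tr}\mathrm{Hess}=L+K-1,\qquad\lambda_1\le\frac1K+\sum_{l<L}\min\{\|A_l\|,\|A_{l+1}\|\}.$$

*Proof.* Only neuron $c(i)$ is active in the last hidden layer. Backward induction using alignment shows that the $W_l$-block of $J_i$ is $y_{c(i)}(u_i^{(l+1)}\otimes u_i^{(l)})^T$ for $l<L$. The last block is $I_K\otimes y_{c(i)}^T$. This gives the trace.

The contribution of layer $l<L$ to $\Theta$ has the same operator norm as the entrywise product $NA_l\circ A_{l+1}$. By the Schur product theorem, this norm is at most $\min\{\|A_l\|,\|A_{l+1}\|\}$. The contribution of the last layer has norm $1/K$. ∎

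**Lemma B.2.** *For any distinct unit vectors $w_1,\dots,w_N\in\mathbb R^k$, there are two aligned layers, of width at most $N^2k$, that send $w_i$ to $e_i\in\mathbb R^N$.*

*Proof.* For each pair $i<j$, choose an orthogonal matrix $O$ such that the first entries of $Ow_i$ and $Ow_j$ have opposite signs. A first row proportional to $w_i-w_j$ achieves this. After a small rotation, none of $Ow_1,\dots,Ow_N$ has a zero entry.

Stack these matrices and rescale to obtain $V$ with $V^TV=I$. The first layer $W$ stacks $V$ and $-V$. Its outputs $w_i'$ are unit vectors and satisfy $W^Tw_i'=V^TVw_i=w_i$, so it is aligned. The supports of the $w_i'$ are distinct and have equal size, so none contains another.

Let row $i$ of the second layer equal $w_i'$ on the support of $w_i'$, and equal $-\Lambda$ elsewhere. Its inner product with $w_i'$ is one. For large $\Lambda$, its inner product with every other $w_j'$ is negative. This layer is aligned and outputs $e_i$. ∎

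**Stationarity is needed in Theorem 3.1.** Take $L=3$ and $x_i=y_{c(i)}$. Let column $c$ of $W_1\in\mathbb R^{(K+1)\times K}$ equal $1/\sqrt2$ in positions $c$ and $K+1$, and $-1$ elsewhere. Put $W_2=W_1^T$ and $W_3=I_K$.

Both hidden layers are aligned, and $J_i$ is constant on classes, so the Hessian has rank $K^2$. Lemma B.1 and Theorem 3.1 give $\lambda_1=3/K$. Yet distinct class means in layer 2 have inner product $1/2$.
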